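# Projected Methods under a Hoffman Bound: The Optimal Rate Is Root-Exponential, Not Linear

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $g(Aw)+q^Tw$ over a polytope, where $g$ is strongly convex and $A$ may be singular. For $q=0$, Hoffman's bound replaces strong convexity and determines a linear rate. Liu and Takáč stated such a rate for every $q$. We prove that no method which accesses the polytope through projections has a linear rate determined by this bound, even if it knows the objective and the bound holds on every face. If $\kappa$ is the resulting condition number, reaching a small accuracy $\varepsilon$ requires $\Omega(\sqrt\kappa\,\log^2(1/\varepsilon)/\log\kappa)$ projections. A multilevel method shows that this is sharp up to the factor $\log\kappa$. For fixed large $\kappa$, the best worst-case error after $T$ projections is therefore $\exp(-\Theta(\sqrt T))$. The proof reduces adaptive randomized methods to rational approximation with restricted poles.

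## 1 Introduction

We study the constrained convex problem
$$\min_{w\in\mathcal W}\ \{F(w):=g(Aw)+q^Tw\},\tag{1}$$
where $A\in\mathbb R^{n\times d}$, and write $F^*$ for its optimal value. In learning applications $F$ is an average of many components, and (1) is solved by projected gradient steps, often with mini-batches and variance reduction. We work under three assumptions.

**Assumption 1.** The gradient of $F$ is $L$-Lipschitz on $\mathbb R^d$ in the Euclidean norm.

**Assumption 2.** The function $g:\mathbb R^n\to\mathbb R$ is differentiable and $\mu$-strongly convex, with $\mu>0$.

**Assumption 3.** The set $\mathcal W=\{w:Cw\le c\}$ is nonempty and compact, with diameter $D$.

When $A$ has a kernel, $F$ is not strongly convex. The usual substitute is Hoffman's bound [9]. For a polytope $\Phi$, let $\theta(A,\Phi)$ be the least constant such that
$$\operatorname{dist}\big(w,\{w'\in\Phi:Aw'=r\}\big)\le\theta(A,\Phi)\,\|Aw-r\|\qquad\text{for all }w\in\Phi,\ r\in A\Phi.\tag{2}$$
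This is the relative Hoffman constant of [19]. Put
$$\bar\theta(A,\mathcal W):=\max\{\theta(A,\Phi):\Phi\text{ is a face of }\mathcal W\},$$
where $\mathcal W$ counts as a face of itself. An instance has *condition number at most $\kappa$* if $L\bar\theta^2/\mu\le\kappa$.

**Remark 1.** The number $1/\bar\theta$ is the smallest nonzero singular value of $A$ on the direction space of any face (Lemma 1). Thus $\kappa$ bounds the conditioning of $F$ along every face, apart from directions in which $F$ is affine. It does not depend on $q$, and it is unchanged when $\mathcal W$ is translated or dilated. Constrained least squares is an example of (1) with $q=0$. The dual of the hinge-loss SVM is an example with $q=-(1,\dots,1)^T$ and $\mathcal W$ a box.

**Remark 2.** Theorem 1 of Liu and Takáč [13] states that their method PS2GD converges linearly on (1), at a rate that does not involve $q$ or $c$. The argument uses (2) with $\Phi=\mathcal W$. It identifies the solution set with $\{w\in\mathcal W:Aw=r\}$, which is correct for $q=0$ but omits an equation for $q^Tw$ in general.

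The statement fails already for a dual SVM with two examples. Take
$$F(w)=\tfrac12(w_1-w_2)^2-w_1-w_2,\qquad \mathcal W=[0,R]^2,$$
with all components equal to $F$. After $k\le R/h$ steps of size $h$ from the origin, the iterate is $(kh,kh)$. The gap has shrunk only by the factor $1-kh/R$, which tends to one as $R\to\infty$, while $A,C,L,\mu$ stay fixed.

One long step solves this example, so it says nothing about other algorithms. The question remains whether *some* method converges linearly on (1) at a rate determined by the Hoffman bound.

***Related Work.*** Linear convergence on each individual instance of (1) is known [2, 7, 14, 16, 21]. For $q\ne0$ the constants involve the Hoffman constant of a system that has $q^T$ as an extra row, and they are not bounded in terms of $\kappa$. For $q=0$, restarted acceleration needs $O(\sqrt\kappa\log(1/\varepsilon))$ steps [16], and there are variance-reduced counterparts [11]. For linear programs, Cole, Hertrich, Tao and Végh [5] gave a first-order method whose complexity is polynomial in the dimensions and in a condition measure of the constraint matrix. It depends on the other data and on the accuracy through the cube of a logarithm.

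The classical lower bounds for strongly convex problems contain a single factor $\log(1/\varepsilon)$ [17, 22]. Recent bounds treat a hidden set accessed by linear minimization [8], and a resolvent with a fixed parameter [10]. We know of no earlier lower bound that excludes a linear rate for (1) with bounded $\kappa$.

Our proof borrows several ideas. Random rotations [22] and reductions of adaptive methods to Krylov methods [4, 17] are standard. Treating iterates as functions of a parameter of the instance follows [1]. Root-exponential rates are familiar from Newman's theorem on rational approximation of $|x|$ [18], and from the Zolotarev numbers that govern alternating direction iterations [3]. That analogy suggested our construction.

***Our contributions.*** The main result, Theorem 1, answers the question in the negative: a squared logarithm is necessary. The bound allows arbitrary step sizes, momentum, restarts, mini-batches and computation between projections. It also applies to linear programs.

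To show that the bound is sharp, Theorem 2 gives a method with $O(\sqrt\kappa\log^2(1/\varepsilon))$ steps. We also show that if (2) is controlled only on $\mathcal W$ itself, which is all that the proof in [13] uses, then no rate better than polynomial is possible.

## 2 Projected Algorithms and a Multilevel Method

Write $\operatorname{proj}_{\mathcal W}$ for the Euclidean projection and $\mathcal N_{\mathcal W}(w)$ for the normal cone.

**Definition 1.** A *projected method with $T$ projections* is given $g,A,q$, a point of $\mathcal W$, and bounds on the condition number and the diameter. It chooses queries $v_1,\dots,v_T\in\mathbb R^d$ one at a time, receives $y_k=\operatorname{proj}_{\mathcal W}(v_k)$, and returns a point $\hat w$. Each query, and the output, is drawn from a countably supported distribution that depends measurably on the past. An output outside $\mathcal W$ has infinite error.

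This covers deterministic methods and methods that toss coins or sample mini-batches. Since $F$ is known, gradients are free. PS2GD, projected SVRG and SAGA, and their accelerated versions are examples.

The method below is used only to show that our lower bound is sharp. Rescale $F$ so that $L=\kappa$. We use a routine $\mathrm{Small}(\ell,w)$, where $\ell\in\mathbb R^d$. It returns a point $w^+\in\mathcal W$ and a residual $r$ such that
$$r\in\nabla F(w^+)+\ell+\mathcal N_{\mathcal W}(w^+),\qquad \|r\|\le2^{-13}\operatorname{dist}\Big(w,\ \arg\min_{w'\in\mathcal W}\{F(w')+\ell^Tw'\}\Big).\tag{3}$$
By Lemma 7, one call costs $O(\sqrt\kappa)$ gradients and projections.

> **Algorithm 1** (multilevel projected gradient method)
>
> **Input:** $w_{\rm in}\in\mathcal W$ and a number of rounds $K\ge1$.
>
> 1. Let $w=\operatorname{proj}_{\mathcal W}(w_{\rm in}-8^K\nabla F(w_{\rm in}))$. For $j=0,\dots,K$ set $(w_j,G_j,e_j)=\big(w,\ \nabla F(w_{\rm in}),\ 8^{-K}(w_{\rm in}-w)\big)$.
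> 2. For $k=1,\dots,K$, compute new triples for $j=0,\dots,K-k$ from those of the previous round.
>    - For $j=0$, let $(w,r)=\mathrm{Small}(-e_1,w_1)$. The new triple is $(w,\ \nabla F(w),\ e_1+r)$.
>    - For $j\ge1$, let $s=64^{j-1}$ and $(w,r)=\mathrm{Small}\big(s(G_{j-1}-e_{j+1})-\nabla F(w_{j-1}),\ w_{j+1}\big)$. The new triple is $\big(w,\ G_{j-1}+\tfrac1s(\nabla F(w)-\nabla F(w_{j-1})),\ e_{j+1}+\tfrac1sr\big)$.
> 3. Return $w_0$.

At level $j\ge1$ the inner gradient is a stored vector plus a gradient difference, as in semi-stochastic methods. The stored vector is amplified by $s$, which permits long moves along flat directions. The scheme is related to cost scaling [6] and to the proximal method of multipliers [20].

## 3 Complexity Results

We begin with the lower bound. Its instances are described in Section 4, and it is proved in Appendix B.7.

**Theorem 1.** *There is an absolute constant $c_0>1$ with the following property. For every $\kappa\ge c_0$ and $T\ge1$ there are a dimension $d$, a matrix $A$ with orthonormal rows and a vector $q$ with $\|q\|\le1$ such that the following holds for*
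$$F(w)=\tfrac12\|Aw\|^2+q^Tw\qquad(\text{so that }L=\mu=1).$$
*For every projected method with $T$ projections started at $0$, there is a polytope $\mathcal W\ni0$ with*
$$D\le4,\qquad\theta(A,\mathcal W)\le32,\qquad\bar\theta(A,\mathcal W)^2\le\kappa$$
*on which, with probability at least $3/4$,*
$$F(\hat w)-F^*\ \ge\ \kappa^{-c_0}\exp\left(-c_0\sqrt{\frac{T\log\kappa}{\sqrt\kappa}}\right).\tag{4}$$
*The bound remains true with $F^*$ replaced by $\min\{q^Tw:w\in\mathcal W,\ Aw=0\}\ge F^*$.*

The last sentence gives the same obstruction for linear programming: the output cannot have both a small violation $\|A\hat w\|$ and a small excess cost. This applies to primal-dual and splitting methods with any rule for adapting their step sizes.

**Theorem 2.** *Let Assumptions 1–3 hold with condition number at most $\kappa$, where $\kappa\ge1$. Algorithm 1 uses $O(\sqrt\kappa K^2)$ gradients and projections, and its output satisfies $F(\hat w)-F^*\le2^{-K}LD^2$.*

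Let $T(\kappa,\varepsilon)$ be the least number of projections that guarantees $\mathbf E[F(\hat w)-F^*]\le\varepsilon LD^2$ on all instances with condition number at most $\kappa$, in all dimensions.

**Corollary 3.** *There is an absolute constant $c_1$ such that the following hold.*

*(a) For $\kappa\ge c_0$ and $0<\varepsilon\le\kappa^{-c_1}$,*
$$\Omega\Big(\frac{\sqrt\kappa}{\log\kappa}\log^2\frac1\varepsilon\Big)\ \le\ T(\kappa,\varepsilon)\ \le\ O\Big(\sqrt\kappa\,\log^2\frac1\varepsilon\Big).$$
*In particular, no projected method guarantees an expected error of at most $M\rho^T\big(F(w_{\rm in})-F^*+LD^2\big)$ with $M$ and $\rho<1$ depending only on $\kappa$.*

*(b) On the instances with $L\,\theta(A,\mathcal W)^2/\mu\le32^2$, every projected method with $T\ge2$ projections has worst-case expected error at least $T^{-c_1}LD^2$.*

*Proof.* For (a), take logarithms in (4), and apply Theorem 2 with $K=\lceil\log_2(1/\varepsilon)\rceil$. In Theorem 1 we have $LD^2\le16$ and $F(0)-F^*\le\|q\|D\le4$. For (b), apply Theorem 1 with $\kappa=c_0T^2$. ∎

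**Remark 3.** The calls within one round of Algorithm 1 can run simultaneously. The second logarithm is thus a cost in total work, and does not come from a long chain of dependent steps. This is why we use a different argument from the usual chain constructions.

## 4 Hard Instances

We first build a convex body whose projections are resolvents of a block-diagonal matrix $H$. The blocks live at $J$ different scales. An accurate solution gives, at each scale, a rational approximation of a function with a pole near the real axis. Each projection supplies new poles, but their total usefulness over all scales is bounded. Hence some scale receives the benefit of only $O(T/J)$ projections. Finally, we replace the body by a polytope that gives the same answers and has well-conditioned faces.

**Parameters.** Fix $\delta\in(0,\frac14]$ and integers $J,T\ge1$. Set $s_j=\delta^j$ for $j\in[J]:=\{1,\dots,J\}$, and
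$$\sigma=\frac{\delta^{2J+2}}2,\qquad\xi=\frac{\delta^{J+1}}{8J}e^{-128\delta T/J},\qquad\lambda=\frac{\sigma^2\xi}{112},\qquad\alpha=\sigma\sqrt\lambda.\tag{5}$$

**Blocks.** For $0<s\le\frac14$ and an angle $t$, let
$$H(s,t)=\begin{pmatrix}H_{xx}&H_{xz}\\H_{xz}&H_{zz}\end{pmatrix}=B^TB,\qquad B=\begin{pmatrix}\sin t-s\cos t&-s\\ \delta s\cos t&\delta s\end{pmatrix}.$$
Then
$$H_{xx}=(\sin t-s\cos t)^2+\delta^2s^2\cos^2t,\qquad H_{zz}=s^2(1+\delta^2),\qquad\det H=\delta^2s^2\sin^2t,$$
and $H_{xz}$ is linear in $(\sin t,\cos t)$. As a quadratic form in $(\sin t,\cos t)$, the entry $H_{xx}$ has determinant $\delta^2s^2$ and trace at most $2$. Together with $H_{xz}^2\le H_{xx}H_{zz}$ and $\operatorname{tr}H\le2$, this gives
$$0\preceq H\preceq2I,\qquad H_{xx}\ge\frac{\delta^2s^2}2,\qquad H_{zz}\le2s^2,\qquad\frac{|H_{xz}|}{H_{xx}}\le\frac2\delta.\tag{6}$$

**The body and the objective.** Let $m$ be the integer supplied by Lemma 2. Put $t_l=\pi l/m$ for $l\in[m]$, and let $\mathcal I=[J]\times[m]$ and $N=40|\mathcal I|(T+1)$. We write $w=(x,z)\in\mathcal X\times\mathcal Z=\mathbb R^d$, where
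$$\mathcal X=\mathbb R\times(\mathbb R^N)^{\mathcal I},\qquad\mathcal Z=(\mathbb R^N)^{\mathcal I},\qquad Aw=z.$$
Let $a$ be the unit vector of the factor $\mathbb R$. Let $b\in\mathcal X$ be the unit vector orthogonal to $a$ whose blocks all equal $|\mathcal I|^{-1/2}\mathbf e_1$.

Define a symmetric matrix $H$ on $\mathbb R^d$ by setting $Ha=a$ and letting it act on the block $(x_i,z_i)$, $i=(j,l)$, as $H(s_j,t_l)\otimes I_N$. Its blocks with respect to $\mathcal X\times\mathcal Z$ are again written $H_{xx},H_{xz},H_{zz}$. By (6), $H_{xx}\succeq\sigma I$. Put
$$\varphi(w)=\tfrac12w^THw+\tfrac\lambda2\|w\|^2+\tfrac14\|w\|^4-a^Tw,\qquad\mathcal K=\{w:\varphi(w)\le0,\ \|z\|\le\tfrac14\},$$
$$F(w)=\tfrac12\|z\|^2+\lambda(a-\alpha b)^Tw.$$
We have $0\in\mathcal K$, and direct substitution gives
$$\varphi(w)\le0\ \Rightarrow\ \|w\|<2,\qquad\qquad\|z\|\le\tfrac12\ \Rightarrow\ \varphi(a/2,z)\le-\tfrac14.\tag{7}$$
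The quartic term is negligible near the solution. Its role is to prevent a method from exploiting distant queries that activate the constraint $\|z\|\le\frac14$.

## 5 Conclusion

A linear term changes the complexity of minimizing $g(Aw)$ over a polytope. Without it, the Hoffman bound gives a linear rate. With it, the optimal rate of projected methods is root-exponential, even when every face is well conditioned.

The lower bound has three limitations. First, it differs from the upper bound by a factor $\log\kappa$. Second, it counts projections, so it does not bound the number of gradients when projections are free. Third, its polytopes have many facets, and it controls the intrinsic constants in (2), not the possibly much larger estimates computed from a description $Cw\le c$. We do not know whether a single logarithm suffices when $\mathcal W$ is a box.

## A Technical Results

Write $\operatorname{lin}\Phi$ for the span of $\Phi-\Phi$. For $r\in A\mathcal W$, let $S(\ell,r)$ be the set of minimizers of $\ell^Tw$ over $\{w\in\mathcal W:Aw=r\}$. The first lemma collects sensitivity facts of a classical kind [15, 19], with the constants we need.

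**Lemma 1 (Hoffman bound on faces).** *Let $\mathcal W$ be a polytope.*

*(i) $\bar\theta$ is the least number such that, for every face $\Phi$, every $\dot z\in A(\operatorname{lin}\Phi)$ has a preimage $\dot w\in\operatorname{lin}\Phi$ with $\|\dot w\|\le\bar\theta\|\dot z\|$.*

*(ii) If $w\in S(\ell,r)$ and $r'\in A\mathcal W$, then $\operatorname{dist}(w,S(\ell,r'))\le\bar\theta\|r-r'\|$.*

*(iii) Let Assumption 2 hold, and let $\bar w$ minimize $\tilde F(w)=g(Aw)+\ell^Tw$ over $\mathcal W$. If $w\in\mathcal W$ and $e\in\nabla\tilde F(w)+\mathcal N_{\mathcal W}(w)$, then $\|Aw-A\bar w\|\le\bar\theta\|e\|/\mu$.*

Lemmas 2–6 concern the construction of Section 4. Call a pair $(\beta,\gamma)$ *admissible* if $\beta,\gamma\ge\lambda$ and either $\beta=\gamma$ or $\beta\ge\frac1{16}$. Given admissible pairs $(\beta_k,\gamma_k)$, $k\in[T]$, put
$$\Delta_k(s,t)=\det\big(H(s,t)+\operatorname{diag}(\beta_k,\gamma_k)\big).$$
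A *form* is a real homogeneous polynomial in $(\sin t,\cos t)$. Let $\mathcal R_k(s)$ be the space of pairs of functions of $t$
$$(X,Z)=\frac{(\tilde X,\tilde Z)}{\Delta_1\cdots\Delta_k},\qquad\tilde X\text{ a form of degree }2k,\quad\tilde Z\text{ a form of degree }2k+1.$$

**Lemma 2 (Rational approximation).** *There is an integer $m$, depending only on $\delta,J,T$, such that for all admissible pairs and all $(X_j,Z_j)\in\mathcal R_T(s_j)$, $j\in[J]$,*
$$\frac1{Jm}\sum_{j=1}^J\sum_{l=1}^m\big(1-H_{xx}(s_j,t_l)X_j(t_l)\big)^2\ge\xi.$$

Let $\mathcal U$ be the group of orthogonal maps that preserve $\mathcal X$ and $\mathcal Z$ and fix $a$ and $b$. These maps preserve $F$.

**Lemma 3 (Adaptive methods).** *Let $U$ be uniform on $\mathcal U$. Run a projected method with $T$ projections, answering its queries by projection onto $U\mathcal K$. With probability at least $9/10$, the point $(x,z)=U^T\hat w$ satisfies*
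$$\|H_{xx}x-\alpha b\|^2\ge\alpha^2\xi/2.\tag{8}$$

**Lemma 4 (Objective gap).** *There is $w^\circ\in\mathcal K$ with $Aw^\circ=0$ such that every $w\in\mathcal K$ satisfying (8) has $F(w)\ge F(w^\circ)+\lambda^3$.*

For $\|z\|\le\frac12$ and a unit vector $e\in\mathcal X$, let $x(e,z)$ be the maximizer of $e^Tx$ over the slice $\mathcal K(z)=\{x:\varphi(x,z)\le0\}$.

**Lemma 5 (Slopes).** *The map $x(e,z)$ is smooth, and $\|\partial_zx(e,z)\|\le c_2/\delta$ for an absolute constant $c_2$.*

**Lemma 6 (Interpolation by a polytope).** *For every finite nonempty $\mathcal S\subset\mathcal K$ there is a polytope $\mathcal W$ with $\mathcal S\subset\mathcal W\subset\mathcal K$, $\theta(A,\mathcal W)\le32$ and $\bar\theta(A,\mathcal W)\le(c_2+1)/\delta$.*

The last lemma is the guarantee for FISTA followed by FISTA-G. We refer to [12] for its proof. It is used only for Theorem 2.

**Lemma 7 ([12]).** *Let $f$ be convex with $L$-Lipschitz gradient, and let $w\in\mathcal W$. With $O(k)$ gradients and projections one can compute $w^+\in\mathcal W$ and $r\in\nabla f(w^+)+\mathcal N_{\mathcal W}(w^+)$ such that $\|r\|\le O(L/k^2)\operatorname{dist}(w,\arg\min_{\mathcal W}f)$, with absolute constants.*

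## B Proofs

### B.1 Proof of Lemma 1

Let $V(\ell,r)$ be the value of $\ell^Tw$ on $S(\ell,r)$. Let $\Phi_y$ be the face of $\mathcal W$ that minimizes $(\ell+A^Ty)^Tw$. For $r\in A\Phi_y$ we have $S(\ell,r)=\Phi_y\cap A^{-1}r$. By linear programming duality, the finitely many polytopes $A\Phi_y$ cover $A\mathcal W$. Hence every segment in $A\mathcal W$ splits into finitely many consecutive pieces, each contained in some $A\Phi_y$. Applying (2) on these faces in turn proves (ii).

For (i), let $\theta_0$ be the least number with the stated lifting property. Applying (2) at a relative interior point of a face gives $\theta_0\le\bar\theta$.

Conversely, along a piece with increment $\dot z$, the value $V(\ell,\cdot)$ changes by $-y^T\dot z=\ell^T\dot w$, for any preimage $\dot w\in\operatorname{lin}\Phi_y$ of $\dot z$. So $V(\ell,\cdot)$ is $\theta_0\|\ell\|$-Lipschitz. Let $w'$ be the projection of $w\in\mathcal W$ onto $\mathcal W\cap A^{-1}r$, and take $\ell=w'-w$. Then $w'\in S(\ell,r)$, and
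$$\|\ell\|^2=\ell^Tw'-\ell^Tw\le V(\ell,r)-V(\ell,Aw)\le\theta_0\|\ell\|\,\|r-Aw\|.$$
Thus $\theta(A,\mathcal W)\le\theta_0$. The same argument applies to each face of $\mathcal W$, which proves (i).

For (iii), the function $t\mapsto V(\ell-te,r)$ is concave and piecewise linear. Except at finitely many $t$, its derivative equals $-e^Tw'$ for every $w'\in S(\ell-te,r)$. By (ii) and integration over $[0,1]$, the function $\psi=V(\ell,\cdot)-V(\ell-e,\cdot)$ is $\bar\theta\|e\|$-Lipschitz.

On $A\mathcal W$, the point $Aw$ minimizes $g+V(\ell-e,\cdot)$ and the point $A\bar w$ minimizes $g+V(\ell,\cdot)$. Both functions are $\mu$-strongly convex. Adding the two growth inequalities gives
$$\mu\|Aw-A\bar w\|^2\le\psi(Aw)-\psi(A\bar w)\le\bar\theta\|e\|\,\|Aw-A\bar w\|.\qquad∎$$

### B.2 Proof of Lemma 2

*Step 1: location of the poles.* Fix $s\in(0,\frac14]$ and an admissible pair, with determinant $\Delta$. Put $\zeta=\tan t$. Then
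$$H_{xx}=\frac{(\zeta-s)^2+\delta^2s^2}{1+\zeta^2},\qquad\Delta=\frac{a_2\zeta^2-2\gamma s\zeta+a_0}{1+\zeta^2},$$
where
$$a_2=\beta(\gamma+H_{zz})+\gamma+\delta^2s^2,\qquad a_0=\beta(\gamma+H_{zz})+\gamma H_{zz}.$$
Clearly $a_2\ge\gamma$. Also $a_0\ge2\gamma s^2$, both when $\beta=\gamma$ and when $\beta\ge\frac1{16}\ge s^2$. Thus $\gamma^2s^2/(a_0a_2)\le\frac12$. The numerator of $\Delta$ therefore has roots $p,\bar p$ with $\arg p\in[\frac\pi4,\frac\pi2]$ and $|p|^2=a_0/a_2$.

The function $H_{xx}$ vanishes at $\zeta_0=s(1+i\delta)$, whose argument is at most $\frac14$. The angle between $\zeta_0$ and $p$ exceeds $\pi/6$, so $|\zeta_0-p|\ge\frac12\max(s,|p|)$. Hence
$$\left|\frac{\zeta_0-\bar p}{\zeta_0-p}\right|^2=1+\frac{4\delta s\operatorname{Im}p}{|\zeta_0-p|^2}\le e^{16\delta\chi(s)},\qquad\chi(s):=\min\Big(\frac s{|p|},\frac{|p|}s\Big).\tag{9}$$

*Step 2: summation over the scales.* We claim that every admissible pair satisfies
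$$\sum_{j=1}^J\chi(s_j)\le8.\tag{10}$$
Since $\delta^2s^2\le H_{zz}$, we always have $|p|^2\ge\beta/(1+\beta)$. If $\beta\ge\frac1{16}$, then $|p|\ge\frac15$, and the sum is at most $5\sum_j\delta^j\le\frac53$.

Otherwise $\beta=\gamma<\frac1{16}$, and we split the scales into three groups.

- If $s_j\le\sqrt\beta$, we use $|p|\ge\sqrt\beta/2$. These terms sum to at most $2/(1-\delta)\le\frac83$.
- If $s_j\ge\sqrt\beta/\delta$, then $a_0\le5\beta s_j^2$ and $a_2\ge\delta^2s_j^2$, so $|p|\le3\sqrt\beta/\delta$. These terms sum to at most $3/(1-\delta)\le4$.
- At most one scale lies strictly between these ranges, and its term is at most $1$.

This proves (10). Write $\chi_k$ for the function $\chi$ of the $k$-th pair. By averaging, some $j$ satisfies $\sum_{k=1}^T\chi_k(s_j)\le8T/J$. Fix this $j$, put $s=s_j$, and let $p_1,\dots,p_T$ be the corresponding roots in the upper half-plane.

*Step 3: a lower bound in mean square.* Let $E=1-H_{xx}X_j$. As a function of $\zeta$, it is rational and bounded at infinity. Its denominator divides $(1+\zeta^2)\prod_k(\zeta-p_k)(\zeta-\bar p_k)$, and $E(\zeta_0)=1$. Let
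$$\mathcal B(\zeta)=\frac{\zeta-i}{\zeta+i}\prod_{k=1}^T\frac{\zeta-p_k}{\zeta-\bar p_k}.$$
The product $E\mathcal B$ is bounded and analytic on the closed upper half-plane, and $|\mathcal B|=1$ on the real line. Poisson's formula and Jensen's inequality give
$$|\mathcal B(\zeta_0)|^2\le\frac1\pi\int_{\mathbb R}\frac{\delta s\,E^2}{(\zeta-s)^2+\delta^2s^2}\,d\zeta=\frac1\pi\int_0^\pi\frac{\delta s\,E^2}{H_{xx}}\,dt\le\frac2{\delta s}\cdot\frac1\pi\int_0^\pi E^2\,dt.$$
The first factor of $\mathcal B$ has squared modulus at least $\frac12$ at $\zeta_0$. By (9),
$$\frac1\pi\int_0^\pi E^2\,dt\ge\frac{\delta^{J+1}}4e^{-128\delta T/J}=2J\xi.\tag{11}$$

*Step 4: discretization.* Write $E=\tilde E/Q$, where $Q=\prod_k\Delta_k/(\beta_k\gamma_k)$. Both $\tilde E$ and $Q$ are trigonometric polynomials of degree at most $2T+2$. By (6), $1\le Q\le(1+2/\lambda)^{2T}$.

Scale $E$ to have mean square one. Since all norms on these polynomials are equivalent, $\tilde E,\tilde E',Q'$ are then bounded by constants that depend only on $T$ and $\lambda$. So is the Lipschitz constant of $E^2$. For $m$ large enough in terms of $T$ and $\lambda$, the average of $E^2$ over $t_1,\dots,t_m$ is therefore at least half its mean. With (11), this proves the lemma. Note that $\lambda$ in (5) does not depend on $m$. ∎

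### B.3 Proof of Lemma 3

Let $P=A^TA$ be the orthogonal projector onto $\mathcal Z$.

*Step 1: projections are resolvents.* Let $y=\operatorname{proj}_{\mathcal K}(v)$. By (7), Slater's condition holds. So there are $\nu,\nu'\ge0$ with
$$v-y=\nu\big(Hy+(\lambda+\|y\|^2)y-a\big)+\nu'Py,$$
and $\nu'>0$ only if $\|Py\|=\frac14$. If $\nu=0$, then $y\in\operatorname{span}\{v,Pv\}$. Otherwise
$$y=\big(H+\beta(I-P)+\gamma P\big)^{-1}(v/\nu+a),\qquad\beta=\frac1\nu+\lambda+\|y\|^2,\quad\gamma=\beta+\frac{\nu'}\nu.\tag{12}$$
This pair is admissible, since $\gamma\ne\beta$ forces $\|y\|^2\ge\frac1{16}$.

*Step 2: new directions are Gaussian.* Put $v_{T+1}=\hat w$, $v_k'=U^Tv_k$ and $y_k'=U^Ty_k=\operatorname{proj}_{\mathcal K}(v_k')$. Let $\mathcal V_k$ be the smallest $P$-invariant subspace containing $a,b,v_1,y_1,\dots,v_k,y_k$, and let $\mathcal V_k'=U^T\mathcal V_k$. We construct, on an enlarged probability space, independent standard Gaussian vectors $u_1,\dots,u_{T+1}\in\mathbb R^d$ with
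$$v_k'\in\mathcal V_{k-1}'+\operatorname{span}\{u_k,Pu_k\}.\tag{13}$$

Condition on the first $k-1$ queries and answers, on $u_1,\dots,u_{k-1}$, and on the restriction of $U^T$ to $\mathcal V_{k-1}$. The induction hypothesis is that $U$ is then uniform among the elements of $\mathcal U$ with this restriction. Conditioning also on $v_k$ does not change this distribution.

Consider the components of $v_k$ in $\mathcal X\cap\mathcal V_{k-1}^\perp$ and $\mathcal Z\cap\mathcal V_{k-1}^\perp$. Their images under $U^T$ have independent uniform directions in $\mathcal X\cap(\mathcal V'_{k-1})^\perp$ and $\mathcal Z\cap(\mathcal V'_{k-1})^\perp$. If a component vanishes, draw a fresh uniform direction in its place. Give the two directions independent chi-distributed lengths of the appropriate dimensions, and add an independent standard Gaussian vector of $\mathcal V'_{k-1}$. The sum $u_k$ is standard Gaussian, is independent of the conditioning, and satisfies (13).

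Now $y_k'$ is determined by $v_k'$. Revealing $U^Tv_k$ and then $Uy_k'$ conditions $U^T$ and $U$ only on their values at known vectors. So $U$ remains uniform among the maps consistent with these values, which completes the induction.

*Step 3: removing the Gaussian directions.* For $i\in\mathcal I$, the $x_i$-blocks and $z_i$-blocks of $u_1,\dots,u_{T+1}$ span a uniformly random subspace of $\mathbb R^N$ of dimension $2(T+1)$. Let $\Pi_i$ be its projector. Then $\mathbf E\|\Pi_i\mathbf e_1\|^2=2(T+1)/N$. By Markov's inequality and a union bound, with probability at least $9/10$ we have $\|\Pi_i\mathbf e_1\|^2\le\frac12$ for all $i$. Fix such an outcome. The rest of the argument is deterministic.

Put $f_i=(\mathbf e_1-\Pi_i\mathbf e_1)/\|\mathbf e_1-\Pi_i\mathbf e_1\|^2$, so that $f_i^T\mathbf e_1=1$ and $\|f_i\|^2\le2$. Define
$$\Psi(w)=(f_i^Tx_i,\ f_i^Tz_i)_{i\in\mathcal I}.$$
This linear map annihilates $a$ and all $u_k$ and $Pu_k$. It sends $b$ to the constant $(|\mathcal I|^{-1/2},0)$. It turns $P$ into $(X,Z)\mapsto(0,Z)$, and $H$ into multiplication by $H(s_j,t_l)$.

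Let $(\beta_k,\gamma_k)$ be the pair in (12) for the $k$-th query, or any admissible pair if $\nu=0$. The corresponding resolvent acts as
$$(X,Z)\mapsto\frac1{\Delta_k}\Big((H_{zz}+\gamma_k)X-H_{xz}Z,\ \ (H_{xx}+\beta_k)Z-H_{xz}X\Big).$$
The entries $H_{xx},H_{xz},H_{zz}$ are forms of degrees $2,1,0$. The identity $\sin^2t+\cos^2t=1$ lets us raise any degree by two, and in particular $\Delta_k$ is a form of degree $2$. Hence $\mathcal R_{k-1}(s)\subset\mathcal R_k(s)$, and the resolvent maps $\mathcal R_{k-1}(s)$ into $\mathcal R_k(s)$.

By (12), (13) and induction, for each $j$ the image under $\Psi$ of any vector of $\mathcal V_k'$ consists of the values at $t_1,\dots,t_m$ of an element of $\mathcal R_k(s_j)$. By (13), the same holds for $(x,z)=v'_{T+1}$ with $k=T$. We may thus write $f_i^Tx_i=\alpha|\mathcal I|^{-1/2}X_j(t_l)$ with $(X_j,Z_j)\in\mathcal R_T(s_j)$. Lemma 2 gives
$$\|H_{xx}x-\alpha b\|^2\ge\frac12\sum_i\big(f_i^T(H_{xx}x-\alpha b)_i\big)^2=\frac{\alpha^2}{2|\mathcal I|}\sum_{j,l}\big(1-H_{xx}(s_j,t_l)X_j(t_l)\big)^2\ge\frac{\alpha^2\xi}2.\qquad∎$$

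### B.4 Proof of Lemma 4

Write $\|x\|_H^2=x^TH_{xx}x$. Let $x^\circ=\alpha H_{xx}^{-1}b$ and $Q=\frac12\|x^\circ\|_H^2$. Then $x^\circ\perp a$, $\|x^\circ\|^2\le\lambda$ and $Q\le\lambda$. Put $\tau=Q+4\lambda^2$ and $w^\circ=(x^\circ+\tau a,0)$. Since $\lambda\le\frac14$, we have $\tau\le2\lambda$ and $\|w^\circ\|^2\le2\lambda$. Therefore
$$\varphi(w^\circ)\le Q+2\lambda^2+\lambda^2+\lambda^2-\tau=0,\qquad F(w^\circ)/\lambda=\tau-2Q=4\lambda^2-Q.$$

For $w\in\mathcal K$ we have $a^Tw\ge\frac12w^THw\ge\frac12\|x\|_H^2+x^TH_{xz}z$. Minimizing over $z$ gives
$$\frac{F(w)}\lambda\ge\frac12\|x-x^\circ\|_H^2-Q+x^TH_{xz}z+\frac{\|z\|^2}{2\lambda}\ge\frac12\|x-x^\circ\|_H^2-Q-\frac\lambda2\|H_{xz}^Tx\|^2.$$
Since $H\succeq0$ and $\|H_{zz}\|\le1$,
$$\|H_{xz}^Tx\|^2\le\|x\|_H^2\le2\|x-x^\circ\|_H^2+4Q.$$
Also $\|x-x^\circ\|_H^2\ge\frac12\|H_{xx}x-\alpha b\|^2$. By (8) and (5),
$$\frac{F(w)-F(w^\circ)}\lambda\ge\frac14\|x-x^\circ\|_H^2-6\lambda^2\ge\frac{\alpha^2\xi}{16}-6\lambda^2=\lambda^2.\qquad∎$$

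### B.5 Proof of Lemma 5

All constants in this proof are absolute. Let $w=(x(e,z),z)$ and $\omega=\lambda+\|w\|^2$. The derivatives of $\varphi$ at $w$ are
$$\varphi_x=H_{xx}x+H_{xz}z+\omega x-a,\qquad M:=\varphi_{xx}=H_{xx}+\omega I+2xx^T,\qquad\varphi_{xz}=H_{xz}+2xz^T.$$
By (6) and (7), the gradient and Hessian of $\varphi$ at $w$ have norm $O(1)$. Convexity and (7) give $\varphi_x^T(x-a/2)\ge\frac14$. Hence $\|\varphi_x\|\ge\frac1{10}$ and $\varphi_x^TM^{-1}\varphi_x=\Omega(1)$.

The maximizer is characterized by $\varphi=0$ and $\varphi_x=\nu e$ with $\nu>0$. The Jacobian of this system in $(x,\nu)$ is invertible, since $M\succ0$. So $x(e,z)$ is smooth, and differentiation gives
$$\partial_zx=-Y+M^{-1}\varphi_x\,\frac{(M^{-1}\varphi_x)^T\varphi_{xz}-\varphi_z^T}{\varphi_x^TM^{-1}\varphi_x},\qquad Y:=M^{-1}\varphi_{xz}.$$
It suffices to show that $\|Y\|=O(1/\delta)$ and $\|M^{-1}\varphi_x\|=O(1)$.

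Since $M\succeq\omega I$, we have $\|M^{-1}\|\,\|w\|^2\le1$. By (6), $\|(H_{xx}+\omega I)^{-1}H_{xz}\|\le2/\delta$. The identity
$$Y=(I-2M^{-1}xx^T)(H_{xx}+\omega I)^{-1}H_{xz}+2M^{-1}xz^T$$
then gives $\|Y\|\le6/\delta+2$.

Convexity of $\varphi$ gives $Y^TMY\preceq\varphi_{zz}$. So $\|Y\|=O(\omega^{-1/2})$, and $\|Yz\|=O(1)$. From $Ma=(1+\omega)a+2xx^Ta$ we get $\|M^{-1}a\|\le3$. Finally, $\varphi_x=Mx+\varphi_{xz}z-2\|w\|^2x-a$, so
$$M^{-1}\varphi_x=x+Yz-2\|w\|^2M^{-1}x-M^{-1}a$$
has norm $O(1)$. ∎

### B.6 Proof of Lemma 6

We use a small mesh size $\eta>0$. In this proof, constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, may depend on $\varphi$, the dimension and $\mathcal S$. They do not depend on $\eta$, on the lattice shift, or on the face considered.

The function $\varphi$ is strongly convex, and it is Lipschitz on bounded sets. Hence there is $c'>0$ such that, whenever $\varphi(w),\varphi(w')\le0$, $t\in[0,1]$ and $\|e\|=1$,
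$$\varphi\big((1-t)w+tw'+c't(1-t)\|w-w'\|^2e\big)\le0.\tag{14}$$

*Step 1: the polytope.* Identify $\mathcal Z$ with $\mathbb R^n$. For a shift $o\in[0,1)^n$, chosen in Step 3, let
$$\Lambda=A\mathcal S\ \cup\ \{z\in\eta(\mathbb Z^n+o):\|z\|\le\tfrac12\}.$$
For each $z\in\Lambda$, choose a full-dimensional polytope $\tilde{\mathcal K}(z)\subset\mathcal K(z)$ within Hausdorff distance $\eta^4$ of $\mathcal K(z)$. We require it to contain $a/2$ and every $x$ with $(x,z)\in\mathcal S$. Put
$$\mathcal W'=\operatorname{conv}\bigcup_{z\in\Lambda}\tilde{\mathcal K}(z)\times\{z\},\qquad\mathcal G=\operatorname{conv}(A\mathcal S),\qquad\mathcal W=\mathcal W'\cap(\mathcal X\times\mathcal G).$$
Then $\mathcal S\subset\mathcal W\subset\mathcal K$. For small $\eta$, every $z$ with $\|z\|\le\frac38$ lies in a lattice cube with vertices in $\Lambda$. In particular, $(a/2,z)\in\mathcal W'$ for such $z$.

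Let $w=(x,z)\in\mathcal W$ and $r\in\mathcal G$, with $r\ne z$. Put $z''=r+(r-z)/(8\|r-z\|)$. The segment from $w$ to $(a/2,z'')$ lies in $\mathcal W'$ and has length at most $4$. It meets $A^{-1}r$ after a fraction at most $8\|r-z\|$ of its length. Hence $\theta(A,\mathcal W)\le32$.

*Step 2: faces of $\mathcal W'$.* Let $\Phi'$ be a face of $\mathcal W'$ that contains a point $\bar w=(\bar x,\bar z)$ with $\|\bar z\|\le\frac14$. We will prove that, for small $\eta$,
$$\text{every }\dot z\in A(\operatorname{lin}\Phi')\text{ has a preimage in }\operatorname{lin}\Phi'\text{ of norm at most }(c_2/\delta+2)\|\dot z\|.\tag{15}$$
Write $\Phi'$ as the set where a functional $e^Tx+y^Tz$ attains its maximum $\ell^*$ over $\mathcal W'$. If $e=0$, then $\Phi'$ contains a whole set $\tilde{\mathcal K}(z)\times\{z\}$. So $\mathcal X\subset\operatorname{lin}\Phi'$, and $(0,\dot z)$ is a suitable preimage.

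Otherwise we may take $\|e\|=1$. Put $h(z)=e^Tx(e,z)+y^Tz$. On $\Lambda$ we have $h\le\ell^*+\eta^4$. By Lemma 5 and compactness, the second derivatives of $x(e,\cdot)$, and hence of $h$, are bounded uniformly in $e$ and $y$. Interpolation in lattice cubes gives
$$h(z)\le\ell^*+O(\eta^2)\qquad\text{for }\|z\|\le\tfrac38.$$

Let $w=(x,z)$ be a vertex of $\Phi'$, so that $z\in\Lambda$. Apply (14) to $\bar w$ and $w$ with $t=\frac18$. The resulting point has a $\mathcal Z$-component of norm less than $\frac38$, and the functional takes the value $\ell^*+\Omega(\|w-\bar w\|^2)$ there. Hence $\|w-\bar w\|\le R\eta$ for a constant $R$.

Moreover, $x$ maximizes $e^Tx$ over $\tilde{\mathcal K}(z)$, so it is within $\eta^4$ of optimal over $\mathcal K(z)$. Applying (14) to $w$ and $(x(e,z),z)$ with $t=\frac12$ gives $\|x-x(e,z)\|=O(\eta^2)$. By Taylor's formula, any two vertices of $\Phi'$ satisfy
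$$x-x'=\partial_zx(e,\bar z)\,(z-z')+O(\eta^2).\tag{16}$$

*Step 3: choice of the shift.* Only finitely many proper subspaces of $\mathbb R^n$, including $\{0\}$, are spanned by integer vectors of length at most $2R$. Choose a nonzero integer normal vector for each, and let $\mathcal D$ be the set of these normals.

For uniform $o$ and $\nu\in\mathcal D$, the number $\nu^To$ is uniform modulo one. By a union bound, we can choose $o$ so that
$$\operatorname{dist}\big(\nu^T(z/\eta-o),\mathbb Z\big)\ge\frac1{3|\mathcal D||\mathcal S|}\qquad\text{for all }\nu\in\mathcal D,\ z\in A\mathcal S.$$
Each point of $A\mathcal S$ is then at distance $\Omega(\eta)$ from every proper affine subspace spanned by lattice points with mutual distances at most $2R\eta$.

Choose vertices $w_0,\dots,w_k$ of $\Phi'$ such that the vectors $z_i-z_0$ form a basis of $A(\operatorname{lin}\Phi')$. For small $\eta$, at most one $z_i$ lies in $A\mathcal S$. Linearly independent integer vectors have Gram determinant at least one. Together with the choice of $o$, this shows that the vectors $(z_i-z_0)/\eta$ span a parallelepiped of $k$-volume $\Omega(1)$. Their lengths are at most $2R$, so the matrix with these columns has smallest singular value $\Omega(1)$.

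Thus $\dot z=\sum_i\tau_i(z_i-z_0)$ with $\sum_i|\tau_i|=O(\|\dot z\|/\eta)$. By (16), the preimage $\sum_i\tau_i(w_i-w_0)$ has $\mathcal X$-component $\partial_zx(e,\bar z)\dot z+O(\eta\|\dot z\|)$. Lemma 5 now gives (15) for small $\eta$.

*Step 4: faces of $\mathcal W$.* Let $\bar w$ be a relative interior point of a face $\Phi$ of $\mathcal W$. Let $\Phi'$ and $\mathcal G'$ be the smallest faces of $\mathcal W'$ and $\mathcal G$ that contain $\bar w$ and $A\bar w$, respectively. The space $\operatorname{lin}\Phi$ consists of the directions that are feasible at $\bar w$ with both signs. Hence
$$\operatorname{lin}\Phi=\operatorname{lin}\Phi'\cap(\mathcal X\times\operatorname{lin}\mathcal G').$$
For $\dot z\in A(\operatorname{lin}\Phi)$, the preimage given by (15) therefore lies in $\operatorname{lin}\Phi$. By Lemma 1(i), $\bar\theta\le c_2/\delta+2\le(c_2+1)/\delta$. ∎

### B.7 Proof of Theorem 1

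Use the construction of Section 4 with
$$\delta=\frac{c_2+1}{\sqrt\kappa},\qquad J=\left\lceil\sqrt{\frac{\delta T}{\log(1/\delta)}}\,\right\rceil.$$
We have $\delta\le\frac14$ when $c_0$ is large enough.

Fix a projected method. By Lemma 3 and Fubini's theorem, there is a fixed $U\in\mathcal U$ for which (8) holds with probability at least $9/10$ over the method's own choices. For this $U$ there are only countably many possible transcripts. Choose finitely many of them, of total probability at least $3/4$, that all satisfy (8).

Let $\mathcal S$ consist of $0$, $w^\circ$, and all the points $U^Ty_k$ in these transcripts. Let $\mathcal W_0$ be the polytope given by Lemma 6, and put $\mathcal W=U\mathcal W_0$. Since $U$ commutes with $A^TA$, it preserves both Hoffman constants. So $\theta(A,\mathcal W)\le32$ and $\bar\theta(A,\mathcal W)^2\le\kappa$. By (7), $D\le4$.

The polytope $\mathcal W$ lies in $U\mathcal K$ and contains every answer in the chosen transcripts. Those answers are therefore also the exact projections onto $\mathcal W$. Consequently, each chosen transcript occurs with the same probability when the method runs on $\mathcal W$.

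In each of them, either $\hat w\notin\mathcal W$, or Lemma 4 gives $F(\hat w)\ge F(Uw^\circ)+\lambda^3$. Since $Uw^\circ\in\mathcal W$ and $AUw^\circ=0$,
$$F(Uw^\circ)\ge\min\{q^Tw:w\in\mathcal W,\ Aw=0\}\ge F^*.$$
Finally, by (5),
$$\log\frac1\lambda=(5J+5)\log\frac1\delta+\frac{128\,\delta T}J+\log(3584J)=O\left(\log\frac1\delta+\sqrt{\delta T\log\frac1\delta}\right).$$
Substituting the value of $\delta$ gives (4). ∎

### B.8 Proof of Theorem 2

There are $K(K+1)/2$ calls of Small, which gives the stated cost.

Recall that $F$ is scaled so that $L=\kappa$, and hence $\bar\theta^2\le\mu$. Replace $A$ by $\sqrt\mu A$ and $g$ by $g(\cdot/\sqrt\mu)$. This leaves $F$ unchanged, so we may assume that $\mu=1$ and $\bar\theta\le1$. Let $w_*$ solve (1), and put $z_*=Aw_*$.

We show that after round $k$, with $\rho=2^{-k}\sqrt\kappa D$, the triples with $j\le K-k$ satisfy
$$G_j\in q+\operatorname{range}(A^T),\qquad e_j\in G_j+\mathcal N_{\mathcal W}(w_j),\qquad\|Aw_j-z_*\|\le8^j\rho,\qquad\|e_j\|\le8^{-j}\rho.\tag{17}$$
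The first two properties hold initially, and the updates preserve them by (3). They imply that $w_j\in S(q-e_j,Aw_j)$.

For $k=0$, the last two properties follow from $\|e_j\|\le8^{-K}D$ and
$$\|Aw-z_*\|^2\le(\nabla F(w)-\nabla F(w_*))^T(w-w_*)\le\kappa D^2.$$
Assume (17), and consider one call in the next round. Let $\bar z$ be the common image under $A$ of the minimizers of its subproblem.

*Level $j\ge1$.* Put $\tau=8^{j-1}\rho$. Since normal cones are cones, $s(e_{j-1}-e_{j+1})$ is a residual of $w_{j-1}$ for the subproblem. Its norm is at most $2\tau$. Lemma 1(iii) gives $\|\bar z-Aw_{j-1}\|\le2\tau$, so $\|\bar z-z_*\|\le3\tau$.

The linear term of the subproblem lies in $s(q-e_{j+1})+\operatorname{range}(A^T)$. Its solution set is therefore $S(q-e_{j+1},\bar z)$. By Lemma 1(ii), this set is within distance $67\tau$ of $w_{j+1}$. Hence (3) gives $\|r\|\le\tau/64$. Using Lemma 1(iii) again,
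$$\|Aw-z_*\|\le\|r\|+3\tau\le8^j\frac\rho2,\qquad\Big\|e_{j+1}+\frac rs\Big\|\le2\cdot8^{-j-1}\rho\le8^{-j}\frac\rho2.$$

*Level $0$.* A minimizer of the subproblem has residual $e_1$ for $F$, so $\|\bar z-z_*\|\le\rho/8$. The solution set $S(q-e_1,\bar z)$ is thus within distance $9\rho$ of $w_1$, and $\|r\|\le\rho/8$. The new vector $e_1+r$ is a residual of $w$ for $F$, with norm at most $\rho/4$. Lemma 1(iii) gives $\|Aw-z_*\|\le\rho/4$.

This proves (17). After round $K$ we have $e_0\in\nabla F(w_0)+\mathcal N_{\mathcal W}(w_0)$, and so
$$F(w_0)-F^*\le e_0^T(w_0-w_*)\le2^{-K}\sqrt\kappa D^2\le2^{-K}LD^2.\qquad∎$$
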